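# A sharp factor-three limit on nonlinear $L_\infty$-induced deconvolution filtering for square linear stochastic systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the estimation of the input of a mean-square stable linear Itô system with state- and input-dependent noise and polytopic uncertainty. Performance is the mean-square peak-to-peak gain over non-anticipative, possibly randomized, inputs. For square plants, which have as many measurements as inputs, we prove a lower bound for every causal stable filter, linear or not. If the optimal gain is $\gamma_*<1$, then the inverse of the noise-free plant at any point of the polytope is stable and has gain at most $2\gamma_*/(1-\gamma_*)$. Hence either this inverse or the zero filter is within a factor 3 of optimal. Multivariable polytopic plants show that the factor 3 cannot be reduced, even by linear filters of unrestricted order. Without parameter uncertainty, a single Wiener process allows nonlinear filters to gain a factor arbitrarily close to 2, which is the sharp constant as $\gamma_*\to0$. With more measurements than inputs, no universal constant exists.

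**Keywords:** $L_\infty$-induced deconvolution; multiplicative noise; polytopic uncertainty; nonlinear filter; performance limitation

## 1. Introduction

A deconvolution filter recovers an unknown input from measured outputs. When the input is persistent, a natural measure of performance is the peak-to-peak gain from the input to the error. Abedor, Nagpal and Poolla [2] bounded such gains by linear matrix inequalities (LMIs), and Berman and Shaked [3] treated state-multiplicative noise. Tabarraie [1] added input-dependent noise and designed linear deconvolution filters of the plant's order for polytopic systems.

These conditions are only sufficient, and the underlying bound is known to be very conservative for some deterministic systems [4]. The designs of [1] might therefore be improved by sharper analysis, by a higher filter order, or by nonlinear filters that learn the parameters or the noise path from the data. We ask how much all of these together can achieve.

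The closest earlier results come from optimal recovery. For a known observation operator and a convex signal set, linear or affine estimators are optimal or nearly optimal under various hypotheses; see Melkman and Micchelli [5], Donoho [6], and Juditsky and Nemirovski [7]. In [1], however, the observation operator is both uncertain and random, and the input may depend on its past randomness. Those theorems do not cover this situation. Ding, Peres, Ranade and Zhai [8] prove a limitation on all nonlinear strategies under multiplicative noise, but for a stabilization problem. We know of no earlier sharp comparison of linear and nonlinear filters for the model of [1].

We give one for the estimation of the whole input of a square plant, which is the setting of the first example in [1].

- Either the nominal inverse or the zero filter is within a factor 3 of every causal stable filter (Theorem 1).
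- The factor 3, and the finer bound behind it, are best possible for polytopic plants of unrestricted dimension (Theorem 2).
- Multiplicative noise alone can make all linear filters suboptimal by a factor arbitrarily close to 2 (Theorem 3).

Three familiar ideas enter the proofs. The first is the triangle inequality by which interpolatory algorithms are optimal within a factor 2 [9]. The second is the replay of a recorded output, as in [10]. The third is the separation of signals that are sparse in two incoherent bases [11].

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm of a matrix, and $^*$ for conjugate transposition. The standard basis vectors are $e_j$, and $\mathbf 1$ is the vector of ones. For a process $f$,

$$\|f\|_T=\sup_{0\le t\le T}\big(\mathbb E|f(t)|^2\big)^{1/2},\qquad \|f\|_\infty=\sup_T\|f\|_T .$$

We identify $\mathbb C^p$ with $\mathbb R^{2p}$, so all plants below are real systems.

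## 2. Problem formulation

Consider the plant

$$dx=(Ax+B\omega)\,dt+(G_1x+G_2\omega)\,d\beta,\qquad x(0)=0,\qquad y=Cx+D\omega, \tag{1}$$

where $x\in\mathbb R^n$, $\omega\in\mathbb R^q$, $y\in\mathbb R^r$, and $\beta$ is a scalar Wiener process. The constant tuple $(A,B,C,D,G_1,G_2)$ is an unknown point of a polytope $\mathcal P$. At every point of $\mathcal P$ the plant is assumed exponentially stable in mean square (ESMS). In particular, $A$ is Hurwitz. The signal to be estimated is $\omega$. The plant is *square* if $r=q$.

An *input* is a progressively measurable process with $\|\omega\|_\infty<\infty$, on any filtered probability space on which $\beta$ is a Wiener process. It may thus depend on the past of $\beta$ and on independent randomness. The guarantees of [1] hold for all such inputs.

**Definition 1.** A *filter* is a map $F$ from measurement paths to estimate paths with the following properties.

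1. The value $(Fy)(t)$ depends only on $y|_{[0,t]}$, and is a random variable whenever $y$ is progressively measurable.
2. Every bounded deterministic path is mapped to a bounded path.

The filter is *linear* if $(Fy)(t)=\int_{[0,t]}K(t,ds)\,y(s)$ for matrix measures $K(t,\cdot)$ of uniformly bounded variation.

Linear filters include the stable state-space filters of [1], of any order, as well as stable time-varying filters and filters with delays.

The *gain* of $F$ is

$$\gamma(F)=\sup_{\mathcal P}\ \sup_{\|\omega\|_\infty>0}\frac{\|\omega-Fy\|_\infty}{\|\omega\|_\infty}.$$

Let $\gamma_*$ be its infimum over all filters and $\gamma_{\rm lin}$ its infimum over linear filters. The zero filter has gain 1, so $\gamma_*\le\gamma_{\rm lin}\le1$. Setting the input to zero after time $T$ and using causality gives

$$\|\omega-Fy\|_T\le\gamma(F)\,\|\omega\|_T\qquad\text{whenever }\|\omega\|_T<\infty. \tag{2}$$

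## 3. Main results

Let the plant be square. Fix any point of $\mathcal P$ and mark its matrices with the subscript 0. If $D_0$ is invertible, the *nominal inverse* $F_0$ is

$$\dot{\hat x}=A_f\hat x+B_0D_0^{-1}y,\qquad \hat x(0)=0,\qquad F_0y=D_0^{-1}(y-C_0\hat x), \tag{3}$$

where $A_f=A_0-B_0D_0^{-1}C_0$. It has the form and order of the filters in [1], and it ignores both the noise and the uncertainty. The following lemma shows that every good filter is close to it.

**Lemma 1.** *Let the plant be square, let $D_0$ be invertible, and let $F$ be a filter with gain $\gamma<1$. For every progressively measurable $y$ with $\|y\|_T<\infty$,*

$$\|F_0y-Fy\|_T\le\frac{\gamma}{1-\gamma}\,\|Fy\|_T .$$

**Proof.** See Appendix A.

**Theorem 1.** *Consider a square plant (1) that is ESMS over $\mathcal P$, and any choice of nominal point.*

*(a) If $\gamma_*<1$, then $D_0$ is invertible, $A_f$ is Hurwitz, and*

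$$\gamma(F_0)\le\frac{2\gamma_*}{1-\gamma_*}. \tag{4}$$

*Consequently, every filter has gain at least $\gamma(F_0)/(2+\gamma(F_0))$.*

*(b) In all cases,*

$$\gamma_{\rm lin}\le\min\Big\{1,\frac{2\gamma_*}{1-\gamma_*}\Big\}\le3\gamma_*, \tag{5}$$

*where the minimum is read as 1 if $\gamma_*=1$. Either $F_0$ or the zero filter meets this bound.*

**Proof.** See Appendix B.

**Remark 1.** The bound does not depend on the plant order, the number of channels, the number of vertices or the noise intensity. It covers adaptive filters and filters with infinitely many states.

## 4. Sharpness under polytopic uncertainty

Fix $0<a\le1/3$, an even integer $d=2\ell$, and a power of two $k$. Let $h_1,\dots,h_k$ be an orthonormal Hadamard basis of $\mathbb R^k$, with entries $\pm k^{-1/2}$. Define

$$\mathcal C=\operatorname{conv}\big\{(e_je_j^T,\,0),\ (0,\,h_jh_j^T):\ 1\le j\le k\big\}.$$

Thresholding distinguishes the two bases. A linear filter cannot distinguish them on average, because every bilinear form $m$ on $\mathbb R^k$ satisfies

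$$\sum_jm(e_j,e_j)=\sum_jm(h_j,h_j). \tag{6}$$

On $\mathbb R^d$ put

$$J=\bigoplus_{j=1}^{\ell}\begin{bmatrix}0&-j\\ j&0\end{bmatrix},\qquad b=\ell^{-1/2}(1,0,\dots,1,0)^T,\qquad Q=I-bb^T,\qquad Z=I-2bb^T .$$

We arrange the state $X$, the input $W$ and the measurement $Y$ as $d\times k$ matrices. The plant is

$$\dot X=(J-I+aQ)X+2QW,\qquad Y=W+a\,(XP_++ZXP_-),\qquad (P_+,P_-)\in\mathcal C. \tag{7}$$

It is square, stable and noise-free, with $n=q=dk$ and $D=I$. Only its output matrix is uncertain.

For $H\in\mathbb R^{d\times k}$, let $P(H)$ be the diagonal projector onto the indices $j$ with $|He_j|>k^{-1/4}|H|$. Set

$$\Phi(H)=HP(H)+ZH\,(I-P(H)).$$

The nonlinear filter has $n$ states and a static output nonlinearity:

$$\dot H=(J-I)H+QY,\qquad H(0)=0,\qquad \hat W=Y-a\,\Phi(H). \tag{8}$$

**Theorem 2.** *For the plant (7), the filter (8) has gain at most $a\,(1+57k^{-1/4})^{1/2}$, while*

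$$\gamma_{\rm lin}\ge\frac{2a}{1-a}-14\,d^{-1/2}.$$

**Proof.** See Appendix C.

Together with (5), these estimates give the following.

**Corollary 1.** *For each $0<a\le1/3$, the plants (7) satisfy $\gamma_*\to a$ and $\gamma_{\rm lin}\to2a/(1-a)$ as $d,k\to\infty$. In particular, the supremum of $\gamma_{\rm lin}/\gamma_*$ over square polytopic plants with $\gamma_*>0$ is exactly 3.*

## 5. Sharpness under multiplicative noise alone

We now let $\mathcal P$ be a single point. The two bases are replaced by two random rotations with the same mean dynamics. After demodulation, a trajectory of the first stays on one complex line, while a trajectory of the second spreads evenly over all directions.

Fix $a>0$ and $0<\varepsilon<1/5$. The integers $k,p,N$ and the rate $\Lambda\ge1$ will be chosen later. On $\mathbb C^p$ put

$$\Delta=\operatorname{diag}(1,\dots,p),\qquad S_1=I,\qquad S_2=I-\tfrac2p\mathbf 1\mathbf 1^T,$$

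and consider

$$dx_j=\big[(i\Lambda\Delta-(\tfrac\Lambda2+1)I)\,x_j+u\big]dt+i\sqrt\Lambda\,S_jx_j\,d\beta,\qquad x_j(0)=0,\quad j=1,2. \tag{9}$$

For a time $T$, let $\rho(t)=\varepsilon e^{-\varepsilon(T-t)}$ on $[0,T]$. Let $L_m$ be the Laguerre polynomials, which form an orthonormal basis of $L^2([0,\infty),e^{-s}ds)$. Define

$$(\mathcal Rf)(T)=\Big(\int_0^T\rho(t)\,L_m(\varepsilon(T-t))\,f(t)\,dt\Big)_{0\le m<N}\in\mathbb C^{pN}.$$

This is a strictly proper, finite-dimensional, time-invariant system with all poles at $-\varepsilon$. By Bessel's inequality and Parseval's identity,

$$|(\mathcal Rf)(T)|^2\le\int_0^T\rho\,|f|^2dt,\qquad\text{with equality in the limit }N\to\infty. \tag{10}$$

The plant has input $\omega=(u,u')\in\mathbb C^p\times\mathbb C^{pN}$ and measurement

$$y_1=u,\qquad y_2=u'+a\,\mathcal R(x_1-x_2). \tag{11}$$

It is square, with $D=I$ and $G_2=0$. It is ESMS, as shown in Appendix D.

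Write $\tilde f(t)=e^{-i\Lambda\Delta t}f(t)$. At time $T$, the filter computes from $y_1=u$ the matrix

$$\Sigma=\int_0^T\rho\,\tilde u\tilde u^*dt$$

and the spectral projector $P$ of $\Sigma$ for the eigenvalues exceeding $(\operatorname{tr}\Sigma)/k$. The rank of $P$ is at most $k$. For $0\le t\le T$ put

$$(Uf)(t)=e^{i\Lambda\Delta t}(2P-I)\tilde f(t).$$

The estimate is

$$\hat u(T)=y_1(T),\qquad \hat u'(T)=y_2(T)-\tfrac a2\,(\mathcal RUy_1)(T). \tag{12}$$

This map is causal, and by (10) it sends bounded paths to bounded paths.

For processes on $[0,T]$, not necessarily adapted, write

$$\langle f,g\rangle=\mathbb E\operatorname{Re}\int_0^T\rho\,f^*g\,dt,\qquad [f]=\langle f,f\rangle^{1/2}.$$

For this inner product, $U$ is an isometry with $U^2=I$. The next lemma says that $U$ separates the two subsystems for every input.

**Lemma 2.** *There are $k,p,\Lambda$, depending only on $\varepsilon$, such that for every $T$ and every input $u$ with $\|u\|_\infty\le1$,*

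$$[Ux_1-x_1]\le\varepsilon,\qquad [Ux_2+x_2]\le\varepsilon,\qquad |\langle x_1,x_2\rangle|\le\varepsilon .$$

**Proof.** See Appendix D.

**Theorem 3.** *Take $k,p,\Lambda$ as in Lemma 2 and $N$ sufficiently large. For the plant (9), (11), the filter (12) has gain at most $a(\frac12+5\varepsilon)$, while*

$$\gamma_{\rm lin}\ge\frac{a\,(1-5\varepsilon)}{\sqrt{1+4a^2}}.$$

**Proof.** See Appendix E.

Letting $a,\varepsilon\to0$, and using (5) for the opposite inequality, we obtain the following.

**Corollary 2.** *Over square plants (1) without parameter uncertainty,*

$$\lim_{\eta\to0}\ \sup\{\gamma_{\rm lin}/\gamma_*:\ 0<\gamma_*\le\eta\}=2 .$$

## 6. Illustrative examples

### 6.1. The level certified by the LMIs

Theorem 1 limits what can be gained by changing the filter structure of [1]. No such limit applies to the level that the LMIs certify. The following example is a stochastic synthesis version of the conservatism discussed in [4]. For $a,\delta>0$ take

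$$dx_1=-x_1dt+\omega\,d\beta,\qquad dx_2=\delta(\omega-x_2)\,dt,\qquad y=\omega+a(x_1+x_2).$$

Since $\|x_j\|_\infty\le\|\omega\|_\infty$, the filter $Fy=y$ has gain at most $2a$.

All designs in [1] rest on its Lemma 1. Suppose that lemma certifies a level $\gamma$ for a filter $F$, with scalars $\lambda$ and $\mu<\gamma$. The pole $-\delta$ forces $\lambda<2\delta$. Inequalities (A.4) and (A.8) of [1] then give

$$\mathbb E|\omega(2)-(Fy)(2)|^2\le\gamma^2\Big(\mathbb E\,\omega(2)^2+2\delta\int_0^2\mathbb E\,\omega(t)^2dt\Big).$$

On $[0,2]$ choose $\omega=1_{[0,1]}-a(x_1+x_2)$. Then $y$ is deterministic, so the left side is at least $\operatorname{Var}\omega(2)$.

The first and second moments solve linear differential equations and depend continuously on $\delta$. At $\delta=0$ we have $\mathbb E\,\omega(2)=0$ and

$$\mathbb E\,\omega(2)^2=a^2\int_0^2e^{-2(2-t)}\,\mathbb E\,\omega(t)^2dt>0 .$$

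Hence, for fixed $a$, every certified level is at least $1-o(1)$ as $\delta\to0$, although the gain $2a$ is achievable.

### 6.2. Additional sensors

Squareness cannot be dropped from Theorem 1. For $\omega=(u,u')\in\mathbb R^{2k}$ and $(P_+,P_-)\in\mathcal C$, consider the static plant

$$y_1=u,\qquad y_2=(P_++P_-)u,\qquad y_3=u'+(P_+-P_-)u .$$

A nonlinear filter selects the least-norm pair $(P'_+,P'_-)\in\mathcal C$ with $(P'_++P'_-)y_1=y_2$ and returns $(y_1,\ y_3-(P'_+-P'_-)y_1)$. If there is no such pair, it returns zero.

Its error has norm $2|f|$, where

$$f=(P_+-P'_+)u=-(P_--P'_-)u .$$

Taking the inner product of these two expressions and using $|e_j^Th_l|=k^{-1/2}$ gives $|f|^2\le4k^{-1/2}|u|^2$. Thus $\gamma_*\le4k^{-1/4}$.

At the corresponding vertices, the constant inputs $(e_j,-e_j)$ and $(h_j,h_j)$ produce the measurements $(e_j,e_j,0)$ and $(h_j,h_j,0)$. Fix a linear filter and a time. By (6), the component of its estimate of $u'$ along $u$ has the same average over the two families. The true values are $-1$ and $+1$, so one of the errors is at least 1. Therefore $\gamma_{\rm lin}\ge2^{-1/2}$, and $\gamma_{\rm lin}/\gamma_*$ is unbounded as $k\to\infty$.

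## 7. Conclusions

For input estimation in square plants, no causal stable filter improves on the better of the nominal inverse and the zero filter by more than a factor 3. This constant is exact under polytopic uncertainty. Under multiplicative noise alone, the exact constant is 2 in the small-gain limit.

For noise alone and unrestricted gain, we have shown only that the constant lies between 2 and 3. Both sharpness constructions use many channels, and we have not determined the best constant for single-input plants.

## Appendix A. Proof of Lemma 1

We make the nominal plant reproduce $y$ while it is driven by fresh noise. Let $\mathcal F$ be the $\sigma$-algebra of the space carrying $y$. Adjoin a Wiener process $\beta'$ independent of $\mathcal F$, and use the filtration $\mathcal F\vee\sigma(\beta'(s):s\le t)$. On $[0,T]$ solve

$$dx'=(A_0x'+B_0\omega')\,dt+(G_{1,0}x'+G_{2,0}\omega')\,d\beta',\qquad x'(0)=0,\qquad \omega'=D_0^{-1}(y-C_0x').$$

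This is a linear equation whose forcing is bounded in mean square, so $\|\omega'\|_T<\infty$. The input $\omega'$ produces exactly the measurement $y$. By (2),

$$\|\omega'-Fy\|_T\le\gamma\|\omega'\|_T\le\gamma\|\omega'-Fy\|_T+\gamma\|Fy\|_T .$$

Hence $\|\omega'-Fy\|_T\le\frac{\gamma}{1-\gamma}\|Fy\|_T$.

Since $\mathcal F$ is contained in the initial $\sigma$-algebra, the stochastic integral has conditional mean zero given $\mathcal F$. Therefore $\mathbb E[x'(t)\mid\mathcal F]$ solves (3), and

$$\mathbb E[\,\omega'(t)-(Fy)(t)\mid\mathcal F\,]=(F_0y)(t)-(Fy)(t).$$

Conditional expectation is a contraction in $L^2$, which proves the lemma. ∎

## Appendix B. Proof of Theorem 1

Let $F$ have gain $\gamma<1$. If $D_0v=0$ with $v\ne0$, the constant inputs $v$ and $-v$ give the same estimate at time zero. One of the two errors is then at least $|v|$, a contradiction. So $D_0$ is invertible.

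For bounded deterministic $y$, the path $Fy$ is bounded. By Lemma 1, so is $F_0y$. The transfer function of (3) therefore has no pole in the closed right half-plane. Its realization is stabilizable and detectable, because $A_f+B_0D_0^{-1}C_0=A_0$ is Hurwitz. Hence $A_f$ is Hurwitz.

Now let $y$ be produced by an input $\omega$ at any point of $\mathcal P$. By (2), $\|Fy\|_T\le(1+\gamma)\|\omega\|_T$. Lemma 1 gives

$$\|\omega-F_0y\|_T\le\Big(\gamma+\frac{\gamma(1+\gamma)}{1-\gamma}\Big)\|\omega\|_T=\frac{2\gamma}{1-\gamma}\,\|\omega\|_T .$$

Letting $T\to\infty$ and $\gamma\to\gamma_*$ proves (4). Solving (4) for $\gamma_*$ completes (a).

For (b), use $F_0$ when $\gamma_*\le1/3$ and the zero filter otherwise. ∎

## Appendix C. Proof of Theorem 2

In this appendix, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product.

*The nonlinear filter.* Both plant and filter are positively homogeneous, so assume $\|W\|_\infty\le1$. Since $J$ is skew-symmetric,

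$$\|e^{(J-I+aQ)t}\|\le e^{-(1-a)t}\le e^{-2t/3}. \tag{C.1}$$

Hence $\|X\|_\infty\le3$.

Put $\Pi=P_++P_-$, so that $0\le\Pi\le I$. As $QZ=Q$, we have $QY=QW+aQX\Pi$. Thus $M=H-X\Pi$ satisfies

$$\dot M=(J-I)M+QW(I-2\Pi),\qquad M(0)=0 .$$

Since $\|I-2\Pi\|\le1$, we get $\|M\|_\infty\le1$ and $\|H\|_\infty\le4$.

Put $V=XP_++ZXP_-$. The error is $W-\hat W=a(\Phi(H)-V)$. Write $P=P(H)$. Since $Z$ is symmetric and orthogonal, $|\Phi(H)|=|H|$. Expanding both squares gives

$$\begin{aligned}|\Phi(H)-V|^2-|M|^2={}&-2\langle(Z-I)H(I-P),\,XP_+\rangle-2\langle(Z-I)HP,\,XP_-\rangle\\&+2\langle XP_+,\,(Z-I)XP_-\rangle .\end{aligned} \tag{C.2}$$

By definition, $|H(I-P)e_j|\le k^{-1/4}|H|$. The projector $P$ selects at most $k^{1/2}$ indices, so

$$|HPh_j|\le|H|\,|Ph_j|\le k^{-1/4}|H| .$$

Write $(P_+,P_-)$ as a convex combination of vertices and use $\|Z-I\|=2$. The first two terms of (C.2) then sum to at most $4k^{-1/4}|H||X|$.

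For the third term, $|e_j^Th_l|=k^{-1/2}$, and the total weights of the two families of vertices have product at most $1/4$. That term is therefore at most $k^{-1/2}|X|^2$. Taking expectations,

$$\mathbb E|\Phi(H)-V|^2\le1+48k^{-1/4}+9k^{-1/2}\le1+57k^{-1/4}.$$

*Linear filters.* Let $v(t)=e^{Jt}b$, and let $\xi$ solve

$$\dot\xi=(J-I+aQ)\xi+2Qv,\qquad \xi(0)=0 .$$

Put

$$w_\pm=Qv\mp a\,bb^T\xi,\qquad y_0=Q(v+a\xi).$$

At the vertex $(e_je_j^T,0)$, the input $W=w_+e_j^T$ gives $X=\xi e_j^T$ and $Y=y_0e_j^T$. At the vertex $(0,h_jh_j^T)$, the input $W=w_-h_j^T$ gives $X=\xi h_j^T$ and $Y=y_0h_j^T$.

Fix a linear filter $F$ and a time $T$. The form $m(f,g)=b^T\big(F(y_0f^T)\big)(T)\,g$ is bilinear. By (6), the averages of $m(e_j,e_j)$ and of $m(h_j,h_j)$ have a common value $\tau$.

In the first family, the error components $b^T(W-FY)(T)e_j$ have average $-ab^T\xi(T)-\tau$. In the second, the components $b^T(W-FY)(T)h_j$ have average $ab^T\xi(T)-\tau$. One of these averages has modulus at least $a|b^T\xi(T)|$. Since $|w_+|=|w_-|$,

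$$\gamma(F)\ge a\,|b^T\xi(T)|\big/\|w_+\|_\infty . \tag{C.3}$$

It remains to estimate $\xi$. The function

$$c(t)=b^Tv(t)=\frac1\ell\sum_{j=1}^\ell\cos jt$$

has period $2\pi$ and mean square $1/d$. Put $\kappa(t)=\frac2{1-a}(1-e^{-(1-a)t})$, so that $0\le a\kappa\le1$. Using $Qv=v-cb$, we find that $\zeta=\xi-\kappa v$ satisfies

$$\dot\zeta=(J-I+aQ)\zeta-(a\kappa+2)\,c\,b,\qquad\zeta(0)=0 .$$

The integral of $|c|$ over a period is at most $2\pi d^{-1/2}$. By (C.1),

$$|\zeta(t)|\le3\int_0^te^{-2(t-s)/3}|c(s)|\,ds\le\frac{6\pi\, d^{-1/2}}{1-e^{-4\pi/3}}\le21\,d^{-1/2}.$$

Since $|Qv|^2+c^2=1$ and $Qv\perp b$,

$$|w_+|\le|Qv-a\kappa cb|+a|\zeta|\le1+7d^{-1/2}.$$

Let $T\to\infty$ through multiples of $2\pi$, where $c(T)=1$. Then (C.3) gives

$$\gamma(F)\ge\frac{\frac{2a}{1-a}-7d^{-1/2}}{1+7d^{-1/2}}\ge\frac{2a}{1-a}-14\,d^{-1/2}. \qquad∎$$

## Appendix D. Proof of Lemma 2

*Preliminaries.* Let $g_j$ solve

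$$dg_j=\Lambda(i\Delta-\tfrac12I)g_j\,dt+i\sqrt\Lambda\,S_jg_j\,d\beta,\qquad g_j(0)=I .$$

Since $S_j^*=S_j$ and $S_j^2=I$, Itô's formula gives $g_j^*g_j=I$. Moreover,

$$x_j(t)=g_j(t)\int_0^te^{-(t-s)}g_j(s)^*u(s)\,ds . \tag{D.1}$$

Unforced solutions of (9) have norm $e^{-t}|x_j(0)|$, so their cascade with $\mathcal R$ is ESMS. From (D.1),

$$\|x_j\|_\infty\le1,\qquad [x_j]\le1,\qquad \frac{d}{dt}|x_j|^2=-2|x_j|^2+2\operatorname{Re}x_j^*u . \tag{D.2}$$

Put $\sigma=\operatorname{tr}\Sigma=\int_0^T\rho|u|^2dt$, so that $\mathbb E\sigma\le1$. We have

$$\int_0^te^{-2(t-s)}\rho(s)^{-1}ds\le\frac1{(2-\varepsilon)\rho(t)}\le\frac1{\rho(t)}. \tag{D.3}$$

The Cauchy–Schwarz inequality in (D.1) therefore gives the pathwise bound

$$\rho(t)\,|x_j(t)|^2\le\sigma,\qquad0\le t\le T. \tag{D.4}$$

*The first subsystem.* Here $g_1(t)=e^{i\sqrt\Lambda\beta(t)}e^{i\Lambda\Delta t}$, so

$$\tilde x_1(t)=\int_0^te^{-(t-s)}e^{i\sqrt\Lambda(\beta(t)-\beta(s))}\,\tilde u(s)\,ds .$$

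Fix a sample path and a unit vector $f$ in the range of $I-P$. Then

$$\int_0^T\rho\,|f^*\tilde u|^2dt=f^*\Sigma f\le\sigma/k .$$

By (D.3), $\rho(t)|f^*\tilde x_1(t)|^2\le\sigma/k$. Maximizing over $f$ yields $\rho(t)|(I-P)\tilde x_1(t)|^2\le\sigma/k$.

For $\tau>0$, use this bound when $t\ge T-\tau$ and (D.2) at earlier times. This gives

$$[Ux_1-x_1]^2=4\,[(I-P)\tilde x_1]^2\le4\big(\tau/k+e^{-\varepsilon\tau}\big).$$

Choose $\tau$, and then $k$, so that the right side is at most $\varepsilon^2$.

*The second subsystem.* Write $x=x_2$ and $S=S_2$. On traceless complex $p\times p$ matrices define

$$\mathcal LK=i(K\Delta-\Delta K)+SKS-K .$$

We claim that $\mathcal L+i\nu$ is invertible for every integer $\nu$. Suppose $\mathcal LK=-i\nu K$. Then

$$0=\operatorname{Re}\operatorname{tr}(K^*\mathcal LK)=-\tfrac12|SKS-K|^2 .$$

So $K$ commutes with $\mathbf 1\mathbf 1^T$, and $K\mathbf 1=c\mathbf 1$ for some scalar $c$. It also follows that $K\Delta-\Delta K=-\nu K$, so $K$ is supported on a single diagonal. Every entry on that diagonal equals $c$. If $\nu\ne0$, some row of $K$ vanishes, so $c=0$. If $\nu=0$, then $K=cI$, and $c=0$ because $K$ is traceless. This proves the claim.

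For traceless $\Gamma$, let $K=(\mathcal L+i\nu)^{-1}\Gamma$ and $\phi(t)=\rho(t)e^{i\Lambda\nu t}$. The matrix $K$ does not depend on $\Lambda$. By Itô's formula,

$$\begin{aligned}d(\phi\,x^*Kx)={}&\phi\,\big[\Lambda\,x^*\Gamma x+(\varepsilon-2)x^*Kx+u^*Kx+x^*Ku\big]dt\\&+i\sqrt\Lambda\,\phi\,x^*(KS-SK)x\,d\beta .\end{aligned}$$

We use the Burkholder–Davis–Gundy inequality [12, Ch. IV, §4] in the form

$$\mathbb E\Big|\int_0^Tf\,d\beta\Big|\le c_0\,\mathbb E\Big(\int_0^T|f|^2dt\Big)^{1/2},$$

where $c_0$ is an absolute constant. By (D.4),

$$\mathbb E\Big(\int_0^T\rho^2|x|^4dt\Big)^{1/2}\le(\mathbb E\sigma)^{1/2}\,[x]\le1 .$$

Integrate the Itô formula and bound the remaining terms by (D.2). This gives

$$\mathbb E\Big|\int_0^T\phi\,x^*\Gamma x\,dt\Big|\le\|K\|\big(5\Lambda^{-1}+2c_0\Lambda^{-1/2}\big). \tag{D.5}$$

Let $\Sigma_2=\int_0^T\rho\,\tilde x\tilde x^*dt$. The $(l,m)$ entry of $\Sigma_2-p^{-1}(\operatorname{tr}\Sigma_2)I$ is the integral in (D.5) with $\nu=m-l$ and $\Gamma=e_me_l^T-\delta_{lm}I/p$. Therefore

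$$\mathbb E\big|\Sigma_2-p^{-1}(\operatorname{tr}\Sigma_2)I\big|\le c_p\Lambda^{-1/2},$$

where $c_p$ depends only on $p$. On every path, $\operatorname{tr}P\le k$ and $|P|\le\sqrt k$. Hence

$$[Ux_2+x_2]^2=4\,\mathbb E\operatorname{tr}(P\Sigma_2)\le4\big(k/p+c_p\sqrt{k/\Lambda}\big).$$

Choose $p$, and then $\Lambda$, so that the right side is at most $\varepsilon^2$.

*Orthogonality.* Since $U$ is an isometry,

$$2\langle x_1,x_2\rangle=\langle Ux_1-x_1,\,Ux_2\rangle+\langle x_1,\,Ux_2+x_2\rangle .$$

Each term on the right has modulus at most $\varepsilon$. ∎

## Appendix E. Proof of Theorem 3

*The nonlinear filter.* By positive homogeneity, assume $\|\omega\|_\infty\le1$. Multiply the last identity in (D.2) by $\rho$ and integrate by parts. This gives

$$[x_j]^2-\langle x_j,u\rangle=\tfrac\varepsilon2\big([x_j]^2-\mathbb E|x_j(T)|^2\big)\le\tfrac\varepsilon2 .$$

With Lemma 2,

$$[x_1+x_2-\tfrac12u]^2=\tfrac14[u]^2+\sum_{j=1}^2\big([x_j]^2-\langle x_j,u\rangle\big)+2\langle x_1,x_2\rangle\le\tfrac14+3\varepsilon .$$

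The filter recovers $u$ exactly, and

$$u'(T)-\hat u'(T)=-a\,\mathcal R\big(x_1-x_2-\tfrac12Uu\big)(T).$$

By (10) and Lemma 2, the root mean square of this error is at most

$$a\,[Ux_1-Ux_2-\tfrac12u]\le a\big([x_1+x_2-\tfrac12u]+2\varepsilon\big)\le a\big(\tfrac12+5\varepsilon\big).$$

This holds for all $T$ and $N$.

*Linear filters.* Let $\xi$ be uniform on the unit sphere of $\mathbb C^p$, independent of $\beta$, and drawn at time zero. In experiment $j\in\{1,2\}$ use the input

$$u(t)=g_j(t)\,\xi,\qquad u'=-a\,\mathcal R(x_1-x_2).$$

Then $|u|=1$ and $y=(u,0)$. By (10) and (D.2), $\|\omega\|_\infty^2\le1+4a^2$.

In real coordinates, $\mathbb E\,u(s)u(s)^T=I/(2p)$. For $t\ge s$, the conditional mean of $u(t)$ given the past at time $s$ is

$$e^{\Lambda(i\Delta-I/2)(t-s)}u(s).$$

Hence the real covariance function of $u$ is the same in both experiments.

In experiment $j$, (D.1) gives $x_j(t)=(1-e^{-t})u(t)$. Fix $T$ so large that $[u-x_j]\le\varepsilon$ and $[u]^2\ge1-\varepsilon$. Then $\langle u,x_j\rangle\ge1-2\varepsilon$. By Lemma 2, $|\langle u,x_{3-j}\rangle|\le2\varepsilon$. Thus

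$$(-1)^{j-1}\langle u,\,x_1-x_2\rangle\ge1-4\varepsilon .$$

Put $\theta=(\mathcal Ru)(T)$, so that $\mathbb E|\theta|^2\le1$. By (10), polarization and dominated convergence, we can choose $N$ so large that in both experiments

$$(-1)^j\,\mathbb E\operatorname{Re}\theta^*u'(T)\ge a(1-5\varepsilon).$$

Let $\hat u'$ be the estimate of $u'$ produced by any linear filter. The number $\mathbb E\operatorname{Re}\theta^*\hat u'(T)$ is determined by the covariance function of $u$, so it is the same in both experiments. In at least one of them, therefore,

$$\big(\mathbb E|u'(T)-\hat u'(T)|^2\big)^{1/2}\ge\big|\mathbb E\operatorname{Re}\theta^*\big(u'(T)-\hat u'(T)\big)\big|\ge a(1-5\varepsilon).$$

Dividing by $\|\omega\|_\infty$ proves the theorem. ∎

## References

[1] M. Tabarraie, Robust $L_\infty$-induced deconvolution filtering for linear stochastic systems and its application to fault reconstruction, arXiv:1308.6432 (2013).

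[2] J. Abedor, K. Nagpal, K. Poolla, A linear matrix inequality approach to peak-to-peak gain minimization, Int. J. Robust Nonlinear Control 6 (1996) 899–927.

[3] N. Berman, U. Shaked, Robust $L_\infty$-induced filtering and control of stochastic systems with state-multiplicative noise, IEEE Trans. Automat. Control 55 (2010) 732–737.

[4] S.R. Venkatesh, M.A. Dahleh, Does star norm capture $\ell_1$ norm?, Proc. American Control Conference, 1995.

[5] A.A. Melkman, C.A. Micchelli, Optimal estimation of linear operators in Hilbert spaces from inaccurate data, SIAM J. Numer. Anal. 16 (1979) 87–105.

[6] D.L. Donoho, Statistical estimation and optimal recovery, Ann. Statist. 22 (1994) 238–270.

[7] A. Juditsky, A. Nemirovski, Near-optimality of linear recovery from indirect observations, Math. Stat. Learn. 1 (2018) 171–225.

[8] J. Ding, Y. Peres, G. Ranade, A. Zhai, When multiplicative noise stymies control, arXiv:1612.03239 (2016).

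[9] J.F. Traub, G.W. Wasilkowski, H. Woźniakowski, Information-Based Complexity, Academic Press, 1988.

[10] Y. Mo, B. Sinopoli, Secure control against replay attacks, Proc. 47th Allerton Conference on Communication, Control, and Computing, 2009.

[11] D.L. Donoho, X. Huo, Uncertainty principles and ideal atomic decomposition, IEEE Trans. Inform. Theory 47 (2001) 2845–2862.

[12] D. Revuz, M. Yor, Continuous Martingales and Brownian Motion, 3rd ed., Springer, 1999.
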